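# HOTELLING TESTS FOR LINEAR TIME SERIES WITH DIMENSION PROPORTIONAL TO THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct an affine-invariant two-sample mean test for time series whose dimension $p$ may be any fixed fraction below one of the sample size $n$. The data are short-memory linear processes, with independent innovations having all moments and with spectral densities comparable across frequencies and samples. The cross-sectional covariance is otherwise arbitrary, and neither normality nor separability is assumed. Band exclusion is applied twice, among the block means and between the block means and the covariance estimator. The statistic is asymptotically Student distributed, although the long-run covariance is not estimated consistently. A ridge version covers larger $p=O(n)$. The invariant test attains the optimal separation rate in the long-run Mahalanobis distance. With suitable weights, it has the known-covariance power when $n^{c}\le p=o(n)$. When $p/n\to\gamma\in(0,1)$ and the samples share an unknown separable covariance, it has the power of Hotelling's test for independent Gaussian data. Without separability, no invariant test retains a fraction of this efficiency that is free of the constants bounding the dynamics.

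*Key words and phrases:* Affine invariance, band exclusion, high dimensionality, random matrices, spatial and temporal dependence.

## 1. Introduction

Economic and environmental panels are usually correlated over time and strongly correlated across their components. For independent observations, Hotelling's test deals with the second feature completely: its null law is free of the covariance matrix, and its power is governed by the Mahalanobis distance. We ask whether these properties can be kept for time series when $p$ is comparable to $n$.

Zhang, Chen and Qiu (2025) extended the $L_2$ test of Chen and Qin (2010) to time series. Their band-excluded U-statistic (BEU-statistic) omits products of observations that are close in time. Related tests are due to Ayyala, Park and Roy (2017), Wang and Shao (2020) and Zhang (2025). The BEU test allows very large $p$, but it measures the signal in the Euclidean norm, and its normal limit needs a trace condition that fails under a pervasive factor. Wang, Huang and Feng (2026) treat factors by removing a low-rank dynamic component, in a model where the remainder is white noise.

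Tests that invert a covariance estimator are understood in two other settings. For independent data with $p\asymp n$, Hotelling's statistic was analyzed by Bai and Saranadasa (1996) and Pan and Zhou (2011), and its ridge version by Chen et al. (2011) and Li et al. (2020). Li and Xu (2026), who study change points in this regime, list time series as a future extension. For dependent data, the theory of Chang, Chen and Chen (2015) and Gupta and Seo (2023) lets the dimension grow as a small power of $n$. We know of no affine-invariant test shown to be valid for time series with $p\asymp n$.

The obstacle is that an invertible covariance estimator needs about $p$ frequencies or more. When $p\asymp n$, these cannot all be near zero. The resulting error in the center of the Wald statistic is typically of order $p$, while its standard deviation is of order $\sqrt p$.

We show that the estimator need not be consistent. One exclusion band removes the unknown center. A second band makes the estimator independent of the block means for Gaussian data with finite memory. We then prove that the distribution of the statistic is asymptotically the same for non-Gaussian innovations. This is the delicate step, because term-by-term bounds on the effect of skewness do not vanish when $p\asymp n$. The power analysis shows that unknown temporal dependence costs nothing if $p=o(n)$, or if the covariance is common and separable. Otherwise its cost to invariant tests can be an arbitrarily large constant factor.

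Several ingredients are borrowed. Student inference from block estimates goes back at least to Ibragimov and Müller (2010), and Li (2023) used a $t$-statistic of pairwise inner products for independent data. Our comparison argument uses linearization and interpolation as in Knowles and Yin (2017), and a spectral theorem of Brailovskaya and van Handel (2024).

Section 2 gives the assumptions. Sections 3 and 4 define the test and state its null distribution. Section 5 treats tuning, and Section 6 treats power. Proofs are in the Supplementary Material at the end.

## 2. Preliminaries

We observe independent $p$-dimensional series $\{X_{i,t}\}_{t=1}^{n_i}$, $i=1,2$, with means $\mu_i$. Let $n=n_1+n_2$, with $n_1/n\to\kappa\in(0,1)$, and let $\delta=\mu_1-\mu_2$. The hypotheses are
$$H_0:\delta=0\quad\text{vs.}\quad H_1:\delta\ne0 .$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. The constants $c_0\in(0,1)$, $C_0$, $a$ and $C_q$ below are fixed. The model may otherwise change with $n$, so all limits are uniform over the models allowed.

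**Assumption 1.** For an invertible $p\times p$ matrix $\Gamma$ and $p\times r$ matrices $A_{i,k}$ with $r\le C_0p$,
$$X_{i,t}=\mu_i+\Gamma\sum_{k\in\mathbb Z}A_{i,k}\varepsilon_{i,t-k}.$$
The components $\varepsilon_{i,t,j}$ are independent, with mean zero, variance one, and $E|\varepsilon_{i,t,j}|^q\le C_q$ for every $q\geq 3$.

**Assumption 2.** For some $a>1/2$, $\sum_k(1+|k|)^a\|A_{i,k}\|\le C_0$. With $A_i(\omega)=\sum_kA_{i,k}e^{-\mathrm ik\omega}$, we have $f_i(\omega)=A_i(\omega)A_i(\omega)^*\succeq C_0^{-1}I$ for all $\omega$.

Nothing further is required of $\Gamma$. The coefficient matrices need not be simultaneously diagonalizable, as they are in Liu, Aue and Paul (2015). For example, suppose that at most $p$ factors and an independent idiosyncratic series satisfy these assumptions with identity $\Gamma$. The factor model with any loading matrix $B$ is then covered, with $\Gamma=(I+BB^T)^{1/2}$.

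The long-run covariances are $\Sigma_{i,\infty}=\Gamma f_i(0)\Gamma^T$. Put
$$M=\Sigma_{1,\infty}/n_1+\Sigma_{2,\infty}/n_2,\qquad \Delta^2=\delta^TM^{-1}\delta .$$
The test may use a nonrandom penalty matrix $\Lambda_0\succeq0$.

**Assumption 3.** $n^{c_0}\le p\le C_0n$. The matrix $\Lambda=\Gamma^{-1}\Lambda_0\Gamma^{-T}$ has at most $(1-c_0)n$ eigenvalues below $c_0$, and at least $c_0p$ eigenvalues below $C_0$.

Our main case is $\Lambda_0=0$, where Assumption 3 asks only that $n^{c_0}\le p\le(1-c_0)n$. This is nearly the largest possible range, since affine-invariant tests of Gaussian data are trivial for $p\ge n-1$. The choice $\Lambda_0=\lambda I$ permits $p>n$ and many unbounded eigenvalues of $\Gamma\Gamma^T$.

## 3. BEH-statistic

Choose integers $K\ge3$ and $b\geq 1$. Cut the $i$th sample into $K$ consecutive segments of length $\lfloor n_i/K\rfloor$. Deleting the last $b$ points of the $u$th segment gives the *outer block* $I_{i,u}$, of length $L_i$. Deleting a further $b$ points at each end gives the *inner block* $J_{i,u}$. The outer blocks provide the contrasts
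$$D_u=L_1^{-1}\sum_{t\in I_{1,u}}X_{1,t}-L_2^{-1}\sum_{t\in I_{2,u}}X_{2,t},\qquad u=1,\dots,K .$$

Let $X$ be the stacked $n\times p$ data matrix. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that centers each inner block at its own average and sets all other entries to zero. For an even function $w$, let $T_k(w)$ be the $k\times k$ Toeplitz matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}w(\omega)e^{\mathrm i(s-t)\omega}d\omega$. Given frequency weights $w_1$ and $w_2$, define
$$W=\Pi\,\mathrm{diag}\{T_{n_1}(w_1),T_{n_2}(w_2)\}\,\Pi,\qquad S=n^{-1}X^TWX,\qquad R=(S+\Lambda_0)^{-1}.$$
With $m=K(K-1)/2$, the band-excluded Hotelling statistic (BEH-statistic) is
$$T=m^{-1}\sum_{u<v}Q_{uv},\qquad Q_{uv}=D_u^TRD_v. \tag{3.1}$$
Replacing $R$ by $I$ gives a block form of the BEU-statistic. If $\Lambda_0=0$, every $Q_{uv}$ is *affine invariant*: it is unchanged when one invertible affine map is applied to all observations.

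**Assumption 4.** (i) $3\le K\le C_0\log n$, $Kb=o(n)$, and $\sum_{|k|\ge b/2}\|A_{i,k}\|\le n^{-1/2-c_0}$. (ii) The weights are nonrandom, even and continuous, and $H^{-1}\le w_i\le H$ for some $1\le H=O(\log n)$.

The next proposition explains the two bands.

**Proposition 1.** *Suppose that both series are stationary Gaussian, with autocovariances vanishing at lags $|k|\ge b$. Then $D_1,\dots,D_K$ are independent and identically distributed, and are jointly independent of $\Pi X$.*

## 4. Variance Estimation

The variance of $T$ involves $\mathrm{tr}\{(RM)^2\}$. When $p\asymp n$, this depends on the spectral densities at all frequencies. We estimate it from the dispersion of the $Q_{uv}$, setting
$$s^2=\frac1{m-1}\sum_{u<v}(Q_{uv}-T)^2,\qquad t_n=\frac{\sqrt m\,T}{s},$$
with $t_n=0$ if it is undefined.

**Theorem 1.** *Under Assumptions 1–4 and $H_0$,*
$$\sup_x\big|P(t_n\le x)-P(t_{m-1}\le x)\big|\to0,$$
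*where $t_{m-1}$ has Student's distribution with $m-1$ degrees of freedom.*

For fixed $\alpha\in(0,1)$, the BEH test rejects $H_0$ when $t_n$ exceeds the upper $\alpha$ quantile $t_{m-1,\alpha}$. The number $K$ may be fixed or diverging.

## 5. Computation and Tuning Parameter Selection

Given the weights, the test needs one $p\times p$ inversion. The band $b=\lceil n/\log^2n\rceil$ satisfies Assumption 4(i) whenever $c_0<a-1/2$, so the decay rate need not be known. Under geometric decay, a large multiple of $\log n$ suffices.

The weights affect the asymptotic power but not the asymptotic level. The simplest choice is $w_i\equiv1$. When $p=o(n)$, we use the Bartlett weights
$$w_i(\omega)=\frac{n^2}{n_i^2}\Big\{\frac1h+\sum_{|k|<h}\Big(1-\frac{|k|}h\Big)\cos k\omega\Big\},\qquad h\to\infty,\quad h\le\log n,\quad \frac{h^2p}{n}\to0 . \tag{5.1}$$

When $p\asymp n$, we select the weights from the hat matrix $P_X=\Pi X(X^T\Pi X)^{-1}X^T\Pi$. With $h=\lceil\log n\rceil$, define the leverage of frequency $\omega$ by
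$$\hat\ell(\omega)=\mathrm{tr}(B_\omega P_X),\qquad (B_\omega)_{st}=n^{-1}(1-|s-t|/h)_+\cos\{(s-t)\omega\}.$$
Take $w_1=w_2=\hat w$, where
$$\hat w(\omega)=\min\big[h,\ \max\{h^{-1},\ 1/\hat\ell(\omega)-1\}\big]. \tag{5.2}$$
This rule is affine invariant. It leaves the level intact whether or not the covariance is separable.

**Proposition 2.** *Let $\Lambda_0=0$, and let Assumptions 1–3 and 4(i) hold. Then Theorem 1 holds for the weights (5.2). So does Theorem 2 below, with $R^*$ computed from a nonrandom weight $\bar w$ satisfying Assumption 4(ii).*

## 6. Power Analysis

Let $\beta_K(d)$ be the probability that a noncentral $t_{m-1}$ variable with noncentrality $d\sqrt{1-1/K}$ exceeds $t_{m-1,\alpha}$. As $K\to\infty$, $\beta_K(d)\to\Phi(-z_\alpha+d)$ uniformly in $d$, where $z_\alpha$ is the upper $\alpha$ normal quantile. Let $R^*$ denote $R$ in the same model with Gaussian innovations.

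**Theorem 2.** *Let Assumptions 1–4 hold, and suppose that $\Lambda_0=0$ or $\Delta^2=O(\sqrt p)$. The power of the BEH test is*
$$E\,\beta_K(d_n)+o(1),\qquad d_n=\frac{\delta^TR^*\delta}{[2\,\mathrm{tr}\{(R^*M)^2\}]^{1/2}} .$$

Thus the innovation distribution has no first-order effect on the power. The next theorem evaluates the formula.

**Theorem 3.** *Let $\Lambda_0=0$, and let Assumptions 1–3 and 4(i) hold.*

*(i) With $w_i\equiv1$, the power is at least $\beta_K(c\Delta^2/\sqrt p)-o(1)$, where $c>0$ depends only on the fixed constants.*

*(ii) If $p=o(n)$ and $K\to\infty$, the power with the weights (5.1) is*
$$\Phi\big(-z_\alpha+\Delta^2/\sqrt{2p}\big)+o(1).$$

*(iii) Suppose that $p/n\to\gamma\in(0,1)$, $K\to\infty$, and $f_1(\omega)=f_2(\omega)=g(\omega)I$ for an unknown scalar function $g$. The power with the weights (5.2) is*
$$\Phi\big(-z_\alpha+\sqrt{1-\gamma}\,\Delta^2/\sqrt{2p}\big)+o(1).$$

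The expression in (ii) is the maximin power for independent Gaussian data with known covariances (Ingster and Suslina, 2003). In particular, the rate $\Delta^2\asymp\sqrt p$ in (i) cannot be improved. The expression in (iii) is the power found by Bai and Saranadasa (1996) for Hotelling's test with independent Gaussian data.

Our last theorem shows that (iii) is optimal among invariant tests, and that its separability condition cannot simply be dropped.

**Theorem 4.** *Let $p/n\to\gamma\in(0,1)$, fix $d>0$, and consider Gaussian models under Assumptions 1 and 2, with alternatives satisfying $\Delta^2=d\sqrt{2p}$.*

*(i) If $f_1=f_2=gI$, every affine-invariant test of asymptotic level $\alpha$ has power at most $\Phi(-z_\alpha+d\sqrt{1-\gamma})+o(1)$, even if $g$ is known.*

*(ii) For every $\epsilon>0$ and $a>1/2$, there is a $C_0$ with the following property. Every affine-invariant test that has asymptotic level $\alpha$ uniformly over the models with $f_1=f_2$ has minimum power at most $\Phi(-z_\alpha+\epsilon d)+o(1)$ over these models.*

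To compare with the BEU test, take $\Sigma_{i,\infty}=I+\mathbf 1\mathbf 1^T$ and $\delta\perp\mathbf 1$. The trace condition for its normal limit fails, and its signal-to-noise ratio is of order $n|\delta|^2/p$. That of the BEH test is of order $n|\delta|^2/\sqrt p$. On the other hand, if $M$ is a multiple of the identity, the BEU test avoids the factor $\sqrt{1-\gamma}$. It also allows $p\gg n$ and needs fewer moments.

## Supplementary Material

Constants $c,C>0$ may change between lines. We write $\xi\prec\zeta$ if $P(|\xi|>n^\epsilon\zeta)\le n^{-D}$ for all $\epsilon,D>0$ and all large $n$, uniformly in the indices and innovation laws considered. Powers of $K$ and $H$ are absorbed by this notation. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$.

### S1. Proof of Proposition 1 and reductions

Distinct outer blocks are more than $b$ apart, so they are independent. For $t\in J_{i,u}$, the covariance of $\sum_{s\in I_{i,u}}X_{i,s}$ with $X_{i,t}$ is the sum of all the autocovariance matrices. It does not depend on $t$, so centering on $J_{i,u}$ removes it. Joint normality gives Proposition 1. ∎

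In the proofs of Theorems 1–3, a change of coordinates lets us take $\Gamma=I$ and $\Lambda_0=\Lambda$. Then $M\asymp n^{-1}I$. Put $Z=n^{-1/2}(X-EX)$, so that $S=Z^TWZ$, and let $\nu^2=L_1^{-1}+L_2^{-1}\asymp K/n$. We can write
$$D_u=\nu\sqrt n\,(\eta+y_u),\qquad \eta=\delta/(\nu\sqrt n),\qquad y_u=Z^Tc_u,$$
where $c_u\in\mathbb R^n$ is a unit vector with entries $O(\sqrt{K/n})$. The statistic $t_n$ is unchanged if $Q_{uv}$ is replaced by
$$F_{uv}=np^{-1/2}(\eta+y_u)^TR(\eta+y_v).$$
Let $F^\circ_{uv}$ be its value at $\eta=0$, and put $\theta=n|\eta|^2/\sqrt p\asymp\Delta^2/(K\sqrt p)$.

We make three changes to the model.

1. Delete the coefficients $A_{i,k}$ with $|k|\ge b/2$.
2. Truncate the innovations at a level $n^{o(1)}$ and restandardize them. Since all moments are bounded, the level can be chosen so that the innovations in use change by $O(n^{-D})$, for every $D$, on an overwhelming event.
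3. Add $n^{-10}I$ to $\Lambda$.

Let $\tau=n^{-1/2-c_0}$. An $n\times r$ matrix of innovations has operator norm at most $n^{1/2+o(1)}$ in every $L_q$. A unit linear combination of its rows has length $O(\sqrt p)$ in every $L_q$. By Minkowski's inequality, $|y_u|\prec\sqrt{p/n}$, and the changes in $Z$ and $y_u$ are $\prec\tau$ and $\prec\tau\sqrt{p/n}$. Lemma 1 below shows that the change in $R$ is $\prec\tau$. Hence
$$\text{the change in }F_{uv}\ \prec\ \tau(\sqrt p+\theta)\ \le\ Cn^{-c_0}+\theta n^{-1/2}. \tag{S.1}$$

Sections S2 and S3 concern the reduced model. There all quantities are bounded by powers of $n$, so $\prec$ bounds pass to moments. Proposition 1 applies to its Gaussian version, whose expectation is denoted by $E^*$. Truncating the Gaussian innovations causes errors $O(n^{-D})$, which we ignore.

### S2. Resolvent estimates

Regard $\mathbb R^n$ (time vectors) and $\mathbb R^p$ (space vectors) as orthogonal subspaces of $\mathbb R^{n+p}$. Index the $O(np)$ innovations by $\iota=(i,t,j)$. The derivative of $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ with respect to $\varepsilon_\iota$ is
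$$\mathcal E_\iota=n^{-1/2}\sum_k\rho_k\,(e_{t+k}a_{kj}^T+a_{kj}e_{t+k}^T).$$
Here $\rho_k=\|A_{i,k}\|$, $a_{kj}$ is the $j$th column of $A_{i,k}/\rho_k$, and $e_t$ is the coordinate vector of time $t$ in sample $i$, or zero outside the sample.

We have $\sum_k\rho_k\le C_0$, $\sum_te_te_t^T\preceq I$, $\sum_ja_{kj}a_{kj}^T\preceq I$ and $r\le Cn$. Thus $\|\mathcal E_\iota\|\le Cn^{-1/2}$. Minkowski's inequality gives, for every matrix $N$ and vector $z$,
$$\sum_\iota\{\mathrm{tr}(\mathcal E_\iota N)\}^2\le\frac Cn\|N\|_F^2,\qquad \sum_\iota\|\mathcal E_\iota N\mathcal E_\iota\|_1^2\le\frac Cn\|N\|_F^2,\qquad \sum_\iota|\mathcal E_\iota z|^2\le C|z|^2. \tag{S.2}$$
For the middle bound, $n\|\mathcal E_\iota N\mathcal E_\iota\|_1$ is at most a sum, with weights $\rho_k\rho_{k'}$, of terms $|e^TNe'|$, $|e^TNa|$, $|a^TNe|$ and $|a^TNa'|$. Each has sum of squares over $(t,j)$ at most $Cn\|N\|_F^2$.

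**Lemma 1.** *On an overwhelming event, $\|Z\|\le C$, $\|R\|\le CH$ and $\|R\|_F\ge c\sqrt p/H$. If $\Lambda_0=0$, then also $R\succeq(c/H)I$.*

*Proof.* Let $\mathcal V$ be spanned by the eigenvectors of $\Lambda$ with eigenvalues below $c_0$. We claim that, on an overwhelming event,
$$\|Z\|\le C,\qquad |\Pi Zx|\ge c|x|\quad\text{for all }x\in\mathcal V. \tag{S.3}$$

First take Gaussian innovations. Each unit bilinear form in $Z$ has variance at most $C/n$, so a net argument bounds $\|Z\|$. For unit $x$, the vector $\Pi Zx$ has covariance at least $(c/n)\Pi$, and $\Pi$ has rank $n'=n-o(n)$. Bounding its density gives $P(|\Pi Zx|\le2\epsilon)\le(C\epsilon)^{n'}$. The unit sphere of $\mathcal V$ has an $\epsilon/C$-net of size at most $(C'/\epsilon)^{(1-c_0)n}$. A union bound with small fixed $\epsilon$ proves (S.3).

For general innovations, we use Theorem 2.6 of Brailovskaya and van Handel (2024). Let $Y=Y_0+\sum Y_\iota$ be a symmetric matrix of order $k$, with $Y_0$ nonrandom and the $Y_\iota$ independent, centered and bounded in norm by $\varrho$. Let $Y^*$ be Gaussian with the same mean and covariance. The theorem states that, with probability at least $1-ke^{-x}$, the Hausdorff distance between their spectra is at most
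$$C(\sigma_*x^{1/2}+\varrho^{1/3}\sigma^{2/3}x^{2/3}+\varrho x).$$
Here $\sigma^2=\|\sum EY_\iota^2\|$, and $\sigma_*^2$ is the largest variance of a unit bilinear form in $Y$.

Apply this to $Y=\left(\begin{smallmatrix}I&Z_1\\Z_1^T&0\end{smallmatrix}\right)$, where $Z_1$ is either $Z$ or the map $\Pi Z:\mathcal V\to\mathrm{range}(\Pi)$. By (S.2), $\sigma\le C$ and $\sigma_*\le Cn^{-1/2}$, while $\varrho\le n^{-1/2+o(1)}$. With $x=\log^2n$, the distance is $o(1)$. Each singular value $\varsigma$ of $Z_1$ gives the eigenvalues $(1\pm\sqrt{1+4\varsigma^2})/2$. For the second choice of $Z_1$, all remaining eigenvalues equal one. So (S.3) transfers from the Gaussian case.

Now write a unit vector as $x=x_1+x_2$, with $x_1\in\mathcal V$ and $x_2\perp\mathcal V$. Since $H^{-1}\Pi\preceq W\preceq H\Pi$,
$$x^T(S+\Lambda)x\ge H^{-1}(c|x_1|-C|x_2|)_+^2+c_0|x_2|^2\ge c'/H .$$
The lower bounds on $R$ follow from $R\succeq(CHI+\Lambda)^{-1}$ and Assumption 3. ∎

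Define
$$G=\begin{pmatrix}WZRZ^TW-W&WZR\\RZ^TW&R\end{pmatrix},\qquad z_u=Gy_u-c_u .$$
By Lemma 1, $\|G\|\prec1$ and $|z_u|\prec1$. For invertible $W$, $G$ would be the inverse of $\left(\begin{smallmatrix}-W^{-1}&Z\\Z^T&\Lambda\end{smallmatrix}\right)$. By continuity in $W$, therefore, $\partial_\iota G=-G\mathcal E_\iota G$. Also $\partial_\iota y_u=\mathcal E_\iota c_u$ and $c_u^T\mathcal E_\iota c_v=0$. It follows that $\partial_\iota z_u=-G\mathcal E_\iota z_u$ and
$$\partial_\iota^k(y_u^TRy_v)=(-1)^kk!\;z_u^T\mathcal E_\iota(G\mathcal E_\iota)^{k-1}z_v,\qquad k\ge1 . \tag{S.4}$$
Shifting $\varepsilon_\iota$ by $s$ multiplies both $G$ and $z_u$ on the left by $(I+sG\mathcal E_\iota)^{-1}$. For $|s|\le n^{o(1)}$, the Neumann series converges on the event of Lemma 1, with ratio at most $n^{-1/2+o(1)}$. Suprema over $s$ below refer to such shifts.

To compare innovation laws, let each entry of $\varepsilon^\vartheta$ independently have the given law with probability $\vartheta$, and the Gaussian law otherwise. Lemma 1 holds uniformly in $\vartheta\in[0,1]$, and
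$$\frac{d}{d\vartheta}Ef(\varepsilon^\vartheta)=\sum_\iota\big\{Ef(\varepsilon^{\vartheta,\iota,1})-Ef(\varepsilon^{\vartheta,\iota,0})\big\}. \tag{S.5}$$
In the last two arrays, entry $\iota$ is redrawn from the given law and from the Gaussian law, respectively.

**Lemma 2.** *The matrix $\bar G=E^*G$ is block diagonal. For nonrandom $B$ and nonrandom unit vectors $x,x'$,*
$$\mathrm{tr}\{B(G-EG)\}\prec n^{-1/2}\|B\|_F,\qquad x^T(G-\bar G)x'\prec n^{-1/2},\qquad x^T(z_u+c_u)\prec n^{-1/2}.$$

*Proof.* The off-diagonal blocks of $G$ are odd in $Z$, which gives the first statement.

Let $f=\mathrm{tr}(BG)$ with $N=GBG$, or let $f=x^Tz_u$ with $N=z_ux^TG$. In both cases, shifting $\varepsilon_\iota$ by $s$ changes $f$ by
$$\sum_{k\ge1}(-s)^k\,\mathrm{tr}\{\mathcal E_\iota(G\mathcal E_\iota)^{k-1}N\}\ \prec\ |\mathrm{tr}(\mathcal E_\iota N)|+\|\mathcal E_\iota N\mathcal E_\iota\|_1 .$$
The moment inequality of Boucheron et al. (2005) gives $\|f-Ef\|_{L_q}\le C\sqrt q\,\|\{\sum_\iota(f-f^{(\iota)})^2\}^{1/2}\|_{L_q}$ for $q\geq2$, where $f^{(\iota)}$ has entry $\iota$ resampled. By (S.2), $f-Ef\prec n^{-1/2}\|B\|_F$ in the first case and $f-Ef\prec n^{-1/2}$ in the second.

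For $f=x^TGx'$ or $f=x^Tz_u$, we have $N=zz'^T$ with $|z|,|z'|\prec1$. The same series and the last bound in (S.2) give
$$\sum_\iota\sup_s|\partial_\iota^3f|\prec n^{-1/2}\sum_\iota|\mathcal E_\iota z||\mathcal E_\iota z'|\prec n^{-1/2}.$$
Expand (S.5) about $\varepsilon_\iota=0$. The first two moments agree, so $|Ef-E^*f|\le n^{-1/2+o(1)}$. Finally, $G$ is a function of $\Pi Z$, so Proposition 1 gives $E^*Gy_u=0$. ∎

### S3. Comparison with Gaussian innovations

**Lemma 3.** *If $\varphi:\mathbb R^m\to\mathbb R$ has all partial derivatives of orders one to four bounded by $\Theta$, then*
$$|E\varphi(F^\circ)-E^*\varphi(F^\circ)|\le\Theta\,n^{-1/2+o(1)} .$$

*Proof.* Work under the law of $\varepsilon^\vartheta$. By Lemma 2 and the bound on the entries of $c_u$,
$$e_t^Tz_u\prec n^{-1/2},\qquad x^Tz_u\prec n^{-1/2}|x|\quad\text{for nonrandom space vectors }x. \tag{S.6}$$
Hence $|\mathcal E_\iota z_u|\prec n^{-1}$ and $z_u^T\mathcal E_\iota z_v\prec n^{-3/2}$. By (S.4) and the Neumann series,
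$$\sup_s|\partial_\iota^kF^\circ_{uv}|\prec p^{-1/2}n^{-k/2},\qquad 1\le k\le4 .$$

Expand (S.5) to third order about $\varepsilon_\iota=0$, and move the third derivative back to the actual value of $\varepsilon^\vartheta_\iota$. Both remainders are bounded by fourth derivatives of $\varphi(F^\circ)$. Their total is $\prec\Theta\cdot np\cdot p^{-1/2}n^{-2}\le C\Theta n^{-1/2}$.

What remains is $\frac16E\sum_\iota\kappa_\iota\partial^3_\iota\varphi(F^\circ)$, where $\kappa_\iota$ is the third moment of the given law. Terms with at least two differentiated factors $F^\circ_{uv}$ total $\prec\Theta\cdot np\cdot p^{-1}n^{-3/2}=\Theta n^{-1/2}$. In the other terms, the derivative of $\varphi$ does not depend on $\iota$. It is therefore enough to prove
$$\sum_\iota\kappa_\iota\,\partial_\iota^3F^\circ_{uv}\prec n^{-1/2}. \tag{S.7}$$
Summing absolute values would give only $\sqrt{p/n}$, so cancellation is needed.

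Expand the three factors $\mathcal E_\iota$ in (S.4). Their lags $k_1,k_2,k_3$ carry summable weights, so we may fix them. Each of the eight resulting terms is a constant multiple of $(np)^{-1/2}$ times a product of two outer factors of the type (S.6) and two bilinear forms in $G$.

By Lemma 2, replacing $G$ by $\bar G$ in these forms costs, in total,
$$\prec (np)^{-1/2}\cdot np\cdot n^{-3/2}\le Cn^{-1/2}.$$
Since $\bar G$ is block diagonal, only two terms survive. One is
$$(np)^{-1/2}(z_u^Te_{t+k_1})(a_{k_1j}^T\bar Ga_{k_2j})(e_{t+k_2}^T\bar Ge_{t+k_3})(a_{k_3j}^Tz_v),$$
and the other is its mirror image. For fixed $(i,t)$, the space vector
$$x=\sum_j\kappa_{i,t,j}\,(a_{k_1j}^T\bar Ga_{k_2j})\,a_{k_3j}$$
is nonrandom. Because $\sum_ja_{k_3j}a_{k_3j}^T\preceq I$, its length is at most $n^{o(1)}\sqrt p$. Thus $x^Tz_v\prec\sqrt{p/n}$ by (S.6). Summing over $(i,t)$ gives
$$(np)^{-1/2}\cdot n\cdot n^{-1/2}\cdot\sqrt{p/n}=n^{-1/2},$$
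which proves (S.7). ∎

### S4. Proofs of Theorems 1 and 2 and Proposition 2

Let $\bar\theta=np^{-1/2}\eta^T\bar G\eta$. Since $\eta^TRy_u=\eta^Tz_u$, Lemma 2 and (S.1) give, for the original statistic,
$$F_{uv}-F^\circ_{uv}-\bar\theta\ \prec\ n^{-c_0}+\theta^{1/2}p^{-1/4}+\theta n^{-1/2}, \tag{S.8}$$
where $F^\circ$ is computed in the reduced model.

Suppose first that $\theta\le n^{c_0/4}$. The right side is then $O(n^{-c_0/8})$. For bounded $x$, let $\psi(F)=\sqrt m\,\bar F-x\,s(F)$, where $\bar F$ and $s(F)$ are the mean and standard deviation of the $m$ entries. This function has a bounded Lipschitz constant. Put $\zeta=n^{-c_0/20}$. Mollification gives functions $\varphi_\pm$ with $\Theta\le n^{c_0/5+o(1)}$ such that, for $\Psi=\psi(\cdot+\bar\theta\mathbf 1)$,
$$1\{\Psi>2\zeta\}\le\varphi_-\le1\{\Psi>\zeta\},\qquad 1\{\Psi>-\zeta\}\le\varphi_+\le1\{\Psi>-2\zeta\}.$$
By (S.8) and Lemma 3, $P\{\psi(F)>0\}$ lies between $E^*\varphi_-(F^\circ)-o(1)$ and $E^*\varphi_+(F^\circ)+o(1)$.

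Let $V=\mathrm{Cov}(D_u)$. Since $b/L_i\to0$, we have $V=\{1+o(1)\}KM$ in the sense of quadratic forms. In the Gaussian model, Proposition 1 shows that, conditionally on $R$,
$$F^\circ_{uv}=\sigma\sum_{l=1}^p\lambda_l\xi_{ul}\xi_{vl},\qquad \sigma=\frac{[\mathrm{tr}\{(RV)^2\}]^{1/2}}{\nu^2\sqrt p},\qquad\sum_l\lambda_l^2=1,$$
with independent standard normal $\xi_{ul}$. On the event of Lemma 1, $c/H\le\sigma\le CH$ and $\max_l\lambda_l\le CH^2/\sqrt p$.

The vectors $(\xi_{ul}\xi_{vl})_{u<v}$ are independent over $l$, with mean zero and identity covariance. Lindeberg's replacement therefore changes $F^\circ$ into $\sigma\xi$, with $\xi\sim N(0,I_m)$, at a cost of at most $C\Theta m^3\sigma^3\max_l\lambda_l=o(1)$.

The variable $\Psi(\sigma\xi)$ has conditional density at most $1/\sigma$, since $\bar\xi$ is independent of $s(\xi)$. The margins $\zeta$ are thus negligible. So is the difference between $\bar\theta$ and $np^{-1/2}\eta^TR^*\eta$. The same smoothing argument, applied to $s(F)$, shows that $P(s=0)\to0$. Hence, up to $o(1)$, $P(t_n>x)$ is the expected tail probability of a noncentral $t_{m-1}$ law with noncentrality
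$$\frac{\sqrt m\,\delta^TR^*\delta}{[\mathrm{tr}\{(R^*V)^2\}]^{1/2}}=\{1+o_P(1)\}\sqrt{1-1/K}\,d_n+o_P(1).$$
The error terms include the effect of the reductions on $R^*$. This proves Theorem 2 for such $\theta$. Taking $\delta=0$ and using tightness of the Student laws proves Theorem 1.

If $\theta>n^{c_0/4}$ and $\Lambda_0=0$, Lemma 1 gives $\bar\theta\ge c\theta/H$. This exceeds the right side of (S.8) by a power of $n$. The preceding approximation shows that $|F^\circ|$ is bounded in probability by a power of $\log n$. The power therefore tends to one. So does $E\beta_K(d_n)$, by Lemma 1. Theorem 2 follows by passing to subsequences.

For Proposition 2, note that $B_\omega\succeq0$, $\mathrm{tr}B_\omega=1$ and $\|B_\omega\|\le h/n$. The reductions change $P_X$ by $\prec\tau$. Afterwards, $P_X-\Pi$ is the upper left block of $G$ for $W=\Pi$. Apply Lemma 2 to each Fourier coefficient of $\hat\ell$ to obtain $\sup_\omega|\hat\ell-E\hat\ell|\prec n^{-1}$ in the reduced model.

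Define $\bar w$ by (5.2) with $E\hat\ell$ in place of $\hat\ell$. The map in (5.2) has Lipschitz constant at most $(h+1)^2$. Replacing $\hat w$ by $\bar w$ thus changes $R$ by $\prec\tau$, an error already covered by (S.1). ∎

### S5. Proof of Theorem 3

By Theorem 2 and Proposition 2, it suffices to evaluate $d_n$ in the Gaussian model.

*(i)* By Lemma 1 with $H=1$, $cI\preceq R^*\preceq CI$ with probability tending to one. As $M\asymp n^{-1}I$, this gives $d_n\ge c\Delta^2/\sqrt p$.

*(ii)* Let $x$ be a unit vector. Omitting the centering changes $E^*x^TSx$ by $O(Kh/n)$. For each lag $|k|<h$, the inner blocks of sample $i$ contain $n_i\{1-o(1)\}$ pairs at that lag. Assumption 2 then yields $\|E^*S-nM\|\to0$.

The variable $x^TSx$ is a Gaussian quadratic form of rank at most $n$ and operator norm at most $Ch/n$. Bernstein's inequality and a $1/4$-net give $\|S-E^*S\|=O_P(h\sqrt{p/n})=o_P(1)$. Hence $d_n=\{1+o_P(1)\}\Delta^2/\sqrt{2p}$.

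*(iii)* The functions $g$ are equicontinuous and bounded away from zero and infinity. Along a subsequence they converge uniformly, and we also write $g$ for the limit.

Write $A\approx B$ if both matrices have bounded norm and $\|A-B\|_F=o(\sqrt n)$. This relation is preserved by products, and by continuous functions of symmetric matrices. For continuous symbols, $T_n(g_1)T_n(g_2)\approx T_n(g_1g_2)$ (Gray, 2006). Also $\Pi\approx I$, and the temporal covariance $\mathcal C=\mathrm{diag}\{T_{n_1}(g),T_{n_2}(g)\}$ satisfies $\mathcal C\approx T_n(g)$.

We first identify $\bar w$. Use an eigenbasis of $\Pi\mathcal C\Pi$ on the range of $\Pi$, with eigenvalues $\chi_l\in[c,C]$. In this basis the rows of $\Pi X$ are $\chi_l^{1/2}\xi_l^T$, with independent $\xi_l\sim N(0,I_p)$. By sign symmetry, $E^*P_X$ is diagonal. The Sherman–Morrison formula gives
$$(P_X)_{ll}=\frac{\chi_lq_l}{1+\chi_lq_l},\qquad q_l=\xi_l^T\Big(\sum_{k\ne l}\chi_k\xi_k\xi_k^T\Big)^{-1}\xi_l .$$

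The inverse has norm $O(1/n)$ on an overwhelming event, by the Gaussian argument in Lemma 1. Thus $q_l=\mathrm{tr}\{(X^T\Pi X)^{-1}\}+o_P(1)$, uniformly in $l$. By Lemmas 1 and 2, this trace converges in probability, along a further subsequence, to a constant $q\in(0,\infty)$. With $\phi(x)=qx/(1+qx)$, we obtain
$$\|E^*P_X-\phi(\Pi\mathcal C\Pi)\|\to0,\qquad \phi(\Pi\mathcal C\Pi)\approx T_n(\phi\circ g).$$
By Lemma 2, the same holds for $EP_X$.

For any $n\times n$ matrix $N$, $\sum_k(n^{-1}\sum_tN_{t,t+k})^2\le\|N\|_F^2/n$. Parseval's identity and Fejér's theorem now give $E\hat\ell\to\phi\circ g$ in $L_2$. Moreover, $\mathrm{tr}(B_\omega\Pi)=1-O\{K(b+h)/n\}$, so $E\hat\ell$ is uniformly bounded away from zero and one. Consequently, $\bar w$ is bounded away from zero and infinity, and $\bar w\to1/(qg)$ in $L_2$.

It follows that $q\,\mathcal C^{1/2}W\mathcal C^{1/2}\approx I$ for the weight $\bar w$. Hence $\|R^*-qS_0^{-1}\|_F=o_P(\sqrt p)$, where $nS_0$ is a standard Wishart matrix with $n$ degrees of freedom. The Marčenko–Pastur law gives
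$$p^{-1}\mathrm{tr}R^*\to \frac q{1-\gamma},\qquad p^{-1}\mathrm{tr}(R^{*2})\to\frac{q^2}{(1-\gamma)^3}$$
in probability. The law of $R^*$ is orthogonally invariant, so $\delta^TR^*\delta=|\delta|^2\{p^{-1}\mathrm{tr}R^*+o_P(1)\}$. Since $M$ is a multiple of $I$, we conclude that $d_n=\{1+o_P(1)\}\sqrt{1-\gamma}\,\Delta^2/\sqrt{2p}$. The limit does not depend on the subsequence. ∎

### S6. Proof of Theorem 4

We use a classical fact. Consider independent vectors with laws $N(\mu_i,\Sigma/N_i)$, $i=1,2$, and $N>p$ further independent $N(0,\Sigma)$ vectors. The power of an invariant test depends only on the noncentrality $\delta^T\Sigma^{-1}\delta/(N_1^{-1}+N_2^{-1})$. Among tests with this property, Hotelling's is uniformly most powerful (Simaika, 1941). Suppose the noncentrality is $\{1+o(1)\}d\sqrt{2p}$, the level is at most $\alpha+o(1)$, and $p/N$ has a limit in $(0,1)$. The normal approximation to the noncentral $F$ law then bounds the power by
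$$\Phi\big(-z_\alpha+d\sqrt{1-p/N}\big)+o(1). \tag{S.9}$$

*(i)* Multiply the $i$th sample by $T_{n_i}(g)^{-1/2}$ and rotate in time. This gives the experiment above, with $\Sigma=\Gamma\Gamma^T$, $N=n-2$ and $N_i=\mathbf 1^TT_{n_i}(g)^{-1}\mathbf 1$. For continuous positive $g$, $N_i/n_i\to1/g(0)$ (Grenander, 1954). As $N_i$ is monotone in $g$, this also holds along uniformly convergent sequences of symbols. The noncentrality is thus $\{1+o(1)\}\Delta^2$, and (S.9) applies.

*(ii)* We generate the time series from few independent vectors. Fix an integer $h\ge2$ and $\epsilon'\in(0,1)$ with $\epsilon'+1/(h\gamma)\le\epsilon^2$. Choose a real sequence $(\phi_t)$ whose Fourier transform $\hat\phi$ is smooth, even and supported in $(-\pi/h,\pi/h)$, with $\hat\phi(0)=\sqrt h$. The sequence decays faster than any power. Poisson summation gives
$$\sum_l\phi_{t-hl}=h^{-1/2},\qquad\sum_l\phi_{t-hl}\phi_{s-hl}=h^{-1}\sum_k\phi_k\phi_{k+s-t}. \tag{S.10}$$

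Let $N_0=\lceil(1+\epsilon')p\rceil$. Take independent vectors $\xi_{i,l}\sim N(\sqrt h\mu_i,\Sigma)$ and $\zeta_{i,t}\sim N(0,I_{N_0})$. Take also an independent $N_0\times p$ matrix $\Xi$ with independent $N(0,\Sigma)$ rows. Set
$$X_{i,t}=\sum_l\phi_{t-hl}\,\xi_{i,l}+N_0^{-1/2}\,\Xi^T(\zeta_{i,t}-\zeta_{i,t-1}). \tag{S.11}$$

Conditionally on $\Xi$, (S.10) shows that these are independent stationary Gaussian series with means $\mu_i$. They have the law of the model in Assumption 1, with $\Gamma=\Sigma^{1/2}$, $r=p+N_0$ and
$$f_1(\omega)=f_2(\omega)=h^{-1}\hat\phi(\omega)^2I+2(1-\cos\omega)\,\Omega,\qquad\Omega=N_0^{-1}\Sigma^{-1/2}\Xi^T\Xi\,\Sigma^{-1/2}.$$
With probability tending to one, the eigenvalues of $\Omega$ lie in a compact subset of $(0,\infty)$ depending only on $\epsilon'$. Assumption 2 then holds with a fixed $C_0$. The long-run covariance is $\Sigma$ for every $\Xi$, so $\Delta^2$ does not depend on $\Xi$.

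Retain the $\xi_{i,l}$ with $-\sqrt n\le l\le n_i/h+\sqrt n$. In (S.11), replace each of the others by the average of the retained vectors of its sample. In the coordinates where $\Sigma=I$, this moves the data by $O_P(n^{-D})$ for every $D$. Given the $\xi_{i,l}$ and a typical $\Xi$, the data are Gaussian with covariance at least $cn^{-2}I$. The replacement therefore changes their law by $o(1)$ in total variation.

Apply the given invariant test to the modified data. By the first identity in (S.10), the result is a randomized invariant test based on the retained $\xi_{i,l}$ and $\Xi$. Its level is at most $\alpha+o(1)$. Its power is at least the minimum power of the given test, less $o(1)$.

This experiment is of the classical form, with $N_i=n_i\{1+o(1)\}$ and $N=n/h+N_0+o(n)$. Its noncentrality is $\{1+o(1)\}\Delta^2$, and
$$1-p/N\le\epsilon'+1/(h\gamma)+o(1)\le\epsilon^2+o(1).$$
The bound (S.9) completes the proof. ∎
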